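# A Sharp Discount Threshold for Q-Learning with Classification Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many reinforcement learning agents learn values by classification. They encode the scalar Bellman target as a distribution over $m$ bins, using the two-hot or HL-Gauss encoding, and fit a softmax to it with the cross-entropy loss. We determine when the classical convergence theorem for tabular Q-learning survives this change. For two-hot labels it holds for discount factors up to a threshold of order $1/(m\log m)$ and fails above that order. Once the discount exceeds $2/(m-3)$, even policy evaluation with one state can fail almost surely, from every initialization. For HL-Gauss labels of width $\sigma$, the threshold has order $\sigma$ for synchronous policy evaluation, and has that order up to a logarithm in general. The main tool is a bound, of optimal order $\log m$, on how much a softmax trained by gradient descent can amplify fluctuations of its labels.

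## 1 Introduction

Fix atoms $z_i=(i-1)\Delta$ for $i=1,\dots,m$, where $\Delta=1/(m-1)$. An *encoding* is a map $h$ from real numbers to probability vectors on these atoms. Classification-based Q-learning stores logits $\theta(s,a)\in\mathbb R^m$ and predicts $Q(s,a)=z^\top\mathrm{softmax}\,\theta(s,a)$. After a transition $(s,a,r,s')$ it takes one gradient step on the cross-entropy:

$$\theta(s,a)\leftarrow\theta(s,a)+\alpha\Big[h\big(r+\gamma\max_{a'}Q(s',a')\big)-\mathrm{softmax}\,\theta(s,a)\Big].\tag{1}$$

With the squared loss, tabular Q-learning converges for every $\gamma<1$ and all Robbins–Monro step sizes [1, 2]. The two-hot encoding preserves means, so (1) has the correct fixed point. To our knowledge, the literature contains neither a proof that (1) reaches this fixed point nor a counterexample, even for a fixed policy.

**Our contributions.** We show that the classical theorem is false for (1). For two-hot labels we find, up to an absolute constant, the range of discount factors in which it is true.

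**Our approach.** We regard each softmax as a dynamical system whose input is the label and whose output is the prediction. All its coordinates obey the same scalar equation and interact through one common signal. A quadratic inequality for each coordinate, combined with a maximum principle, bounds the gain of this system. Convergence follows when the gain around the bootstrapping loop is below one. The counterexamples exploit the fact that unlikely atoms are learned slowly.

**Our results.** In the table, $C$ is an absolute constant. The first and last rows are sharp up to constants.

| Encoding | Setting | Always converges if | Can fail if |
|---|---|---|---|
| two-hot | Q-learning, any Robbins–Monro steps | $\gamma<\frac1{24m\ln(em)}$ | $\gamma\ge\frac{C}{m\ln m}$ |
| two-hot | synchronous evaluation | $\gamma<\frac1{24m\ln(em)}$ | $\gamma>\frac2{m-3}$, $m\ge6$ |
| HL-Gauss | Q-learning, any Robbins–Monro steps | $\gamma<\frac{\sigma}{12\ln(7/\sigma)}$ | $\gamma\ge C\sigma$ |
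| HL-Gauss | synchronous evaluation | $\gamma<2\sigma$ | $\gamma\ge C\sigma$ |

**Related work.** The closest results concern distributional methods such as C51 [3], which back up the whole predicted distribution rather than its mean. Rowland et al. [4] prove convergence of a mixture update and ask whether it also holds for cross-entropy gradient steps. Kastner et al. [5] prove convergence of a preconditioned cross-entropy update. The analyses with linear features in [6, 7] remove the softmax. Thakoor et al. [8] prove convergence of a cross-entropy TD rule for state-visitation distributions. In these works the evaluation target is affine in the prediction. In (1) it is not.

Ayoub et al. [9] analyze fitted Q-iteration with the binary log-loss, with each fit solved exactly. Asadi et al. [10] prove convergence of TD learning when the strong convexity of the loss outweighs its sensitivity to the target. The cross-entropy is not strongly convex in the logits.

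Our loop argument is a small-gain argument in the sense of Zames [11]. Bounding a gain by summing one quadratic inequality per coordinate is a technique from control theory, applied to neural networks by Fazlyab et al. [12]. Our almost-sure counterexamples use a theorem of Pemantle [13].

### 1.1 Motivating applications

**Value heads in deep agents.** Two-hot labels are used in MuZero [14], DreamerV3 [15] and TD-MPC2 [16]. These agents also use multi-step returns or slowly updated copies of the critic. Our results show that the classification loss alone does not guarantee stability.

**Choice of bins and smoothing.** HL-Gauss was introduced by Imani and White [17], and Farebrother et al. [18] found it effective for value learning at scale. Our thresholds quantify the worst-case cost of finer bins and narrower smoothing.

**Notation.** We write $e_i$ for the standard basis vectors and $|\cdot|$ for the Euclidean norm. Inequalities between vectors are coordinatewise. For a probability vector $q$, let $G(q)=\mathrm{diag}(q)-qq^\top$. This is the Jacobian of the softmax, and also the graph Laplacian with edge weights $q_iq_j$.

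## 2 Convergence certificates via the gain of the softmax

### 2.1 Problem statement

Consider a Markov decision process (MDP) with finitely many states and actions, and discount $\gamma\in(0,1)$. Sampling a pair $(s,a)$ returns a bounded reward $R$, a next state $S'$ and a factor $\Gamma\in\{0,\gamma\}$, where $\Gamma=0$ means termination. The target in (1) is $R+\Gamma\max_{a'}Q_t(S',a')$.

The MDP is *normalized* if $0\le R\le1-\Gamma$. Then all returns and targets lie in $[0,1]$. Policy evaluation is the case of one action.

**Definition 1 (Step sizes).** Step sizes $\alpha_t(s,a)\ge0$ are *Robbins–Monro* if they are determined by the history before the fresh samples of step $t$ are drawn, and almost surely $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t(s,a)^2<\infty$ for every pair. They are *synchronous* if they do not depend on $(s,a)$.

**Definition 2 (Encodings).** Both encodings first clip their argument $x$ to $[0,1]$.

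- *Two-hot:* $h_i(x)=(1-|x-z_i|/\Delta)_+$.
- *HL-Gauss*, with $\Delta/2\le\sigma\le1$: $h_i(x)=\Pr(|X-z_i|\le\Delta/2)$, where $X\sim N(x,\sigma^2)$ is conditioned to lie in $[-\Delta/2,1+\Delta/2]$.

The intended limit $Q^h$ solves

$$Q^h(s,a)=\mathbb E\,z^\top h\big(R+\Gamma\max_{a'}Q^h(S',a')\big).\tag{2}$$

For two-hot labels and a normalized MDP, $Q^h$ is the optimal value function $Q^*$. We ask for which $\gamma$ we have $Q_t\to Q^h$ almost surely, for all MDPs, initial logits and Robbins–Monro step sizes.

### 2.2 Description of the softmax by scalar probes

We begin in continuous time. Let $\theta(\tau)$ be a Lipschitz path satisfying, almost everywhere,

$$\theta'=y-p,\qquad p=\mathrm{softmax}\,\theta,\qquad l\le y(\tau)\le u.\tag{3}$$

Assume that $u_i>0$, that $l_i<u_i$, and that $\sum_il_i\le1\le\sum_iu_i$. Put $\eta=\|u-l\|_1$. With the bounded signal $\kappa=p^\top(y-p)$, every coordinate satisfies

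$$(\ln p_i)'=y_i-p_i-\kappa.$$

**Definition 3 (Probe).** For $c>0$, the probe $F_c$ solves $(\ln F_c)'=c-F_c-\kappa$ with $F_c(0)=1$. Let $f_c=\liminf_{\tau\to\infty}F_c(\tau)$.

A probe is a fictitious coordinate with constant label $c$. It is positive and bounded. We compare it with the total mass of the coordinates whose labels are bounded by $c$. Define

$$P_c=\sum_{u_j\le c}p_j,\qquad M_c=\sum_{u_j\le c}u_j,\qquad \Psi(c)=\sum_j\min(u_j,c),\qquad B=\max_{c>0}\limsup_{\tau\to\infty}(P_c-M_c).$$

The maximum ranges over finitely many index sets, including the empty one, so $0\le B\le1$.

**Lemma 1.** *As $\tau\to\infty$, the following hold.*

(a) *If $0<c\le d$, then $\limsup P_c/F_d\le(M_c+B)/d$.*

(b) *For every $c>0$, $f_c\ge c\,\dfrac{\Psi(c)-\eta}{\Psi(c)+B}$.*

(c) *If $l_i\le c$ and $f_c>0$, then $\liminf p_i/F_c\ge1-(c-l_i)/f_c$.*

(d) *$B\le4\eta$.*

### 2.3 A gain bound for a single softmax

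**Theorem 1 (Gain bound).** *Let $\theta_{t+1}=\theta_t+\alpha_t(L_t-p_t)$, where $p_t=\mathrm{softmax}\,\theta_t$ and the step sizes are Robbins–Monro. Let $L_t$ be a random probability vector with conditional mean $y_t$. Almost surely, the following holds for all vectors $l,u$ and every probability vector $q$ with $l\le q\le u$. If $l\le y_t\le u$ for all large $t$, then*

$$\limsup_{t\to\infty}\tfrac12\|p_t-q\|_1\le6\,\|u-l\|_1\ln\big(em\max_iu_i\big).$$

The labels may vary arbitrarily fast, and no probability needs to be bounded away from zero.

### 2.4 Convergence of Q-learning

**Theorem 2 (Convergence).** *Suppose that $\|h(x)-h(x')\|_1\le\Lambda|x-x'|$ and $h_i(x)\le\rho$ for all $i,x,x'$. If*

$$12\,\gamma\Lambda\ln(em\rho)<1,$$

*then (2) has a unique solution, and $Q_t\to Q^h$ almost surely for every MDP, all initial logits and all Robbins–Monro step sizes. In particular, this holds for two-hot labels if $\gamma<1/(24m\ln(em))$, and for HL-Gauss labels if $\gamma<\sigma/(12\ln(7/\sigma))$.*

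### 2.5 Variants: trading resolution for stability

**Smooth labels.** For synchronous evaluation with HL-Gauss labels, the logarithm can be removed.

**Proposition 1.** *With HL-Gauss labels, one action, synchronous Robbins–Monro step sizes and $\gamma<2\sigma$, equation (2) has a unique solution and $Q_t\to Q^h$ almost surely.*

**Cumulative labels.** The cross-entropy itself is compatible with every discount factor. Use the cumulative labels of ordinal classification [19],

$$g_i(x)=\min\{1,(x-z_i)_+/\Delta\},\qquad 1\le i<m.$$

In (1), replace $h$ by $g$ and the softmax by coordinatewise sigmoids. Predict $Q=\Delta\sum_i\mathrm{sigmoid}(\theta_i)$.

**Proposition 2.** *This variant converges almost surely to $Q^*$ in every normalized MDP, for all $\gamma<1$ and all Robbins–Monro step sizes.*

## 3 Counterexamples

The first result matches Theorem 2. It also shows that the logarithm in Theorem 1 has the optimal order.

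**Theorem 3 (Matching lower bound).** *There is an absolute constant $C$ with the following property. For two-hot labels and every $\gamma\in[C/(m\ln m),1)$, there is a normalized MDP with three states and $O(\log m)$ actions, together with initial logits and Robbins–Monro step sizes, for which $Q_t$ has no limit with probability at least $0.99$.*

The step sizes in Theorem 3 depend on the history, as the classical theorem allows. At a discount larger by only a logarithmic factor, failure needs no maximization, no asynchrony and no special initialization.

**Theorem 4 (Failure with one state).** *There is an absolute constant $C$ with the following property. Suppose that either*

(a) *the labels are two-hot, $m\ge6$ and $2/(m-3)<\gamma<1$; or*

(b) *the labels are HL-Gauss and $C\sigma\le\gamma<1$.*

*Then there is an MDP with one state, one action and rewards in $[0,1]$ for which (2) has a unique solution, but $Q_t$ almost surely has no limit. This holds for all initial logits and all step sizes $\alpha_t=\alpha_0(t+1)^{-\beta}$ with $\alpha_0>0$ and $\frac12<\beta\le1$. In case (a) the MDP is normalized.*

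For example, with 101 two-hot bins, every discount factor of at least $0.021$ admits a counterexample.

**Remark 1 (Multi-step targets).** Policy evaluation from fresh $n$-step rollouts is an instance of (1) with discount $\gamma^n$. Theorem 2 therefore applies to it. Theorem 4(a) applies as well, after inserting $n-1$ zero-reward states into the self-loop of the example, since the recursion at the original state is unchanged. Hence, for fixed $\gamma$ and $m\to\infty$, the least $n$ that guarantees convergence with two-hot labels is

$$(1+o(1))\,\frac{\ln m}{\ln(1/\gamma)}.$$

## 4 Conclusions and future work

The convergence theorem for Q-learning extends to two-hot classification only up to a discount of order $1/(m\log m)$. Multi-step targets for evaluation, or cumulative labels, restore it.

A logarithmic gap remains in the two middle rows of the table. Our results concern plain gradient steps without a target network, and we have not estimated how large the oscillations can be. Extending the gain bound to adaptive optimizers and shared features is a natural next step.

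## References

[1] C. Watkins, P. Dayan. Q-learning. *Machine Learning*, 1992.

[2] J. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 1994.

[3] M. Bellemare, W. Dabney, R. Munos. A distributional perspective on reinforcement learning. ICML, 2017.

[4] M. Rowland, M. Bellemare, W. Dabney, R. Munos, Y. W. Teh. An analysis of categorical distributional reinforcement learning. AISTATS, 2018.

[5] T. Kastner, M. Rowland, Y. Tang, M. Erdogdu, A. Farahmand. Categorical distributional reinforcement learning with Kullback–Leibler divergence: convergence and asymptotics. ICML, 2025.

[6] M. Bellemare, N. Le Roux, P. S. Castro, S. Moitra. Distributional reinforcement learning with linear function approximation. AISTATS, 2019.

[7] Y. Peng, K. Jin, L. Zhang, Z. Zhang. A finite sample analysis of distributional TD learning with linear function approximation. arXiv:2502.14172.

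[8] S. Thakoor, M. Rowland, D. Borsa, W. Dabney, R. Munos, A. Barreto. Generalised policy improvement with geometric policy composition. ICML, 2022.

[9] A. Ayoub et al. Switching the loss reduces the cost in batch reinforcement learning. ICML, 2024.

[10] K. Asadi, S. Sabach, Y. Liu, O. Gottesman, R. Fakoor. TD convergence: an optimization perspective. NeurIPS, 2023.

[11] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automatic Control*, 1966.

[12] M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. NeurIPS, 2019.

[13] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 1990.

[14] J. Schrittwieser et al. Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature*, 2020.

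[15] D. Hafner, J. Pasukonis, J. Ba, T. Lillicrap. Mastering diverse domains through world models. arXiv:2301.04104.

[16] N. Hansen, H. Su, X. Wang. TD-MPC2: scalable, robust world models for continuous control. ICLR, 2024.

[17] E. Imani, M. White. Improving regression performance with distributional losses. ICML, 2018.

[18] J. Farebrother et al. Stop regressing: training value functions via classification for scalable deep RL. ICML, 2024.

[19] E. Frank, M. Hall. A simple approach to ordinal classification. ECML, 2001.

[20] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

## A Appendix

### A.1 Proof of Lemma 1

**(a)** Let $u_j\le c\le d$. Then $(\ln(p_j/F_d))'\le F_d-p_j$ and $p_j(0)\le F_d(0)$, so $p_j\le F_d$ at all times. Put $\bar u_j=\min(u_j,F_d)$. Then

$$(p_j-\bar u_j)(p_j-u_j)\ge0,\tag{4}$$

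because either the two factors are equal or both are nonpositive.

Fix $B'>B$ and put $K=M_c+B'$. At all late times, $P_s-M_s\le B'$ for every $s>0$. Summing (4) over $j$ gives

$$\sum_{u_j\le c}p_j(y_j-p_j)\le\sum_{u_j\le c}\bar u_j(u_j-p_j)=\int_0^{F_d}\sum_{s<u_j\le c}(u_j-p_j)\,ds\le F_d\,(K-P_c).$$

For the last step, the inner sum equals $(M_c-P_c)+(P_s-M_s)$ when $s\le c$. When $s>c$ it is zero, and $K-P_c\ge0$.

Thus $P_c'\le F_d(K-P_c)-\kappa P_c$. The ratio $X=P_c/F_d$ therefore satisfies $X'\le K-dX$, so $\limsup X\le K/d$. Let $B'\downarrow B$.

**(b)** We may assume $\Psi(c)>\eta$. Let $k$ be the number of indices with $u_i>c$, so that $\Psi(c)=M_c+kc$. Put $D=\sum_i(u_i-c)_+$. Since $\sum_iu_i\le1+\eta$,

$$1-D\ge\Psi(c)-\eta>0.$$

For $u_i>c$, the ratio $X_i=p_i/F_c$ satisfies $X_i(0)\le1$ and

$$(\ln X_i)'\le u_i-c-F_c(X_i-1).\tag{5}$$

Since $\sum_ip_i=1$, we also have

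$$1/F_c=P_c/F_c+\sum_{u_i>c}X_i.\tag{6}$$

We first show that $f_c>0$. By (5), $X_i(\tau)\le1+(u_i-c)/\min_{[0,\tau]}F_c$. If $f_c=0$, there are times tending to infinity at which $F_c$ equals its running minimum and tends to zero. At these times, (6) and part (a) give $1\le D+O(F_c)$. This contradicts $D<1$.

Now (5) gives $\limsup X_i\le1+(u_i-c)/f_c$. Taking the upper limit in (6),

$$\frac{1-D}{f_c}\le\frac{M_c+B}{c}+k=\frac{\Psi(c)+B}{c}.$$

This proves (b).

**(c)** The ratio $X=p_i/F_c$ satisfies $(\ln X)'\ge l_i-c+F_c(1-X)$. Fix any $x_0$ with $0<x_0<1-(c-l_i)/f_c$; if there is none, the claim is trivial. At late times the right side exceeds a positive constant whenever $X\le x_0$. Hence $X\ge x_0$ eventually.

**(d)** We may assume $3\eta<1$. Choose $c$ attaining $B$, and times $\tau_n\to\infty$ with $P_c(\tau_n)\to M_c+B$. We may assume $B>0$, so part (a) gives

$$\liminf_nF_d(\tau_n)\ge d\qquad\text{for all }d\ge c.\tag{7}$$

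If $l_i\ge c$ and $\Psi(l_i)\ge3\eta$, then $f_{l_i}>0$ by (b). Part (c) and (7), both at level $l_i$, then give

$$\liminf_np_i(\tau_n)\ge l_i.\tag{8}$$

We also use $M_c+\sum_{u_i>c}l_i\ge\sum_il_i\ge1-\eta$.

*Case 1: $\Psi(c)\ge3\eta$.* Then (8) covers all $i$ with $l_i\ge c$. By (b),

$$\frac c{f_c}-1\le\frac{B+\eta}{\Psi(c)-\eta}\le\frac{B+\eta}{2\eta}.$$

For $l_i<c<u_i$, part (c) and (7) give

$$\liminf_np_i(\tau_n)\ge l_i-\Big(\frac c{f_c}-1\Big)(c-l_i)\ge l_i-\frac{B+\eta}{2\eta}(u_i-l_i).$$

Summing all coordinates gives $1\ge1-\eta+B-(B+\eta)/2$. Hence $B\le3\eta$.

*Case 2: $\Psi(c)<3\eta$.* Choose $d>c$ with $\Psi(d)=3\eta$. Then (8) covers all $i$ with $l_i\ge d$. Every other $i$ with $u_i>c$ satisfies $p_i\ge0\ge l_i-\min(u_i,d)$. Summing gives $1\ge1-\eta+B-\Psi(d)$. Hence $B\le4\eta$. ∎

### A.2 Proof of Theorem 1

**Continuous time.** Consider (3). Lemma 1(c) at level $u_i$ gives $\liminf p_i\ge f_{u_i}-(u_i-l_i)$. This is trivially true when the right side is nonpositive. By parts (b) and (d),

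$$\limsup\,(l_i-p_i)\le u_i-f_{u_i}\le\frac{5\eta\,u_i}{\Psi(u_i)}.$$

Let $u_*=\max_iu_i\ge1/m$. If $u_i$ is the $k$-th largest entry of $u$, then $\Psi(u_i)\ge ku_i$. Also $\Psi(u_i)\ge\sum_ju_ju_i/u_*\ge u_i/u_*$. Therefore

$$\sum_i\frac{u_i}{\Psi(u_i)}\le\sum_{k=1}^m\min(u_*,1/k)\le\int_0^m\min(u_*,1/x)\,dx=\ln(emu_*).$$

Finally,

$$\tfrac12\|p-q\|_1=\sum_i(q_i-p_i)_+\le\eta+\sum_i(l_i-p_i)_+.$$

Its upper limit is at most $6\eta\ln(emu_*)$.

**Discrete time.** The martingale differences $\xi_t=L_t-y_t$ are bounded, so $\sum_t\alpha_t\xi_t$ converges almost surely. Work on this event, which does not depend on $l,u,q$. Put

$$\tilde\theta_t=\theta_t+\sum_{k\ge t}\alpha_k\xi_k.$$

Then $\tilde\theta_{t+1}=\tilde\theta_t+\alpha_t(y_t-p_t)$ and $\tilde\theta_t-\theta_t\to0$. Interpolate $\tilde\theta$ linearly between the times $\tau_t=\sum_{k<t}\alpha_k$. The softmax is Lipschitz and $\alpha_t\to0$, so on $[\tau_t,\tau_{t+1}]$

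$$\tilde\theta'=\big(y_t+o(1)\big)-\mathrm{softmax}\,\tilde\theta.$$

For each $\varepsilon>0$, this path eventually satisfies (3) with bounds $l_i-\varepsilon$ and $u_i+\varepsilon$. Apply the continuous-time estimate and let $\varepsilon\downarrow0$. ∎

### A.3 Properties of the encodings

For two-hot labels we may take $\Lambda=2(m-1)$ and $\rho=1$.

**Lemma 2.** *For HL-Gauss labels we may take $\Lambda=1/\sigma$ and $\rho=1.2\Delta/\sigma$, so that $em\rho\le7/\sigma$. Moreover, $z^\top h$ is 2-Lipschitz and*

$$\mathrm{KL}\big(h(x)\,\|\,h(x')\big)\le\frac{(x-x')^2}{2\sigma^2}.$$

*Proof.* Clipping is 1-Lipschitz, so assume $x,x'\in[0,1]$. The conditioned Gaussians form an exponential family with natural parameter $x/\sigma^2$. Conditioning a Gaussian on an interval does not increase its variance, so $\operatorname{Var}X\le\sigma^2$. This bounds the second derivative of the log-partition function and gives the KL bound before binning. Binning cannot increase the KL divergence.

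Next, $h_i'(x)=\operatorname{Cov}(\mathbf 1\{|X-z_i|\le\Delta/2\},X)/\sigma^2$, so $\|h'\|_1\le1/\sigma$. The atom nearest to $X$ has standard deviation at most $\sigma+\Delta/2\le2\sigma$, so $|z^\top h'|\le2$.

The conditioning event has probability at least $\Pr(0\le N(0,1)\le1)>0.34$. Hence $h_i\le\Delta/(0.34\sqrt{2\pi}\,\sigma)\le1.2\Delta/\sigma$. Finally, $m\Delta\le2$. ∎

### A.4 Proof of Theorem 2

For probability vectors, $|z^\top(p-q)|\le\frac12\|p-q\|_1$. So the right side of (2) is a contraction in the maximum norm, with modulus $\gamma\Lambda/2<1$.

Let $E=\limsup_t\|Q_t-Q^h\|_\infty\le1$ and fix $E'>E$. For a pair $(s,a)$, let $J$ be the interval of radius $\gamma E'$ around $R+\Gamma\max_{a'}Q^h(S',a')$. Define

$$l_i=\mathbb E\inf_Jh_i,\qquad u_i=\mathbb E\sup_Jh_i,$$

where the expectation is over one transition and $E'$ is held fixed. Then $u_i\le\rho$, and

$$\|u-l\|_1\le\mathbb E\int_J\|h'\|_1\le2\gamma\Lambda E'.$$

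The box $[l,u]$ contains the mean label at $Q^h$. It also contains the mean label at $Q_t$ for all large $t$. Applying Theorem 1 to every pair gives

$$E\le12\gamma\Lambda\ln(em\rho)\,E'.$$

Letting $E'\downarrow E$ shows that $E=0$. The two special cases follow from A.3. ∎

### A.5 Proofs of Propositions 1 and 2

**Proposition 1.** Brouwer's theorem gives a solution $Q^h$ of (2). Let $q_s>0$ be the mean label at $Q^h$, and let $y_s$ be the current mean label. Put $\delta_s=Q(s)-Q^h(s)$, and let $T$ be the substochastic matrix of nonterminal transitions. Since $y_s-p_s$ sums to zero,

$$\langle\theta_s-\ln q_s,\,y_s-p_s\rangle=\mathrm{KL}(y_s\|q_s)-\mathrm{KL}(y_s\|p_s)-\mathrm{KL}(p_s\|q_s).$$

Put $k=\gamma^2/(4\sigma^2)<1$. Joint convexity of the KL divergence, Lemma 2 and Pinsker's inequality bound the right side by

$$2k\sum_{s'}T_{ss'}\delta_{s'}^2-2\delta_s^2.$$

Take the positive weights $d^\top=\mathbf 1^\top(I-kT)^{-1}$, and let $W=\frac12\sum_sd_s|\theta_s-\ln q_s|^2$. Then

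$$\mathbb E[W_{t+1}\mid\text{history}]\le W_t-2\alpha_t|\delta_t|^2+O(\alpha_t^2).$$

The almost-supermartingale theorem [20] gives $\sum_t\alpha_t|\delta_t|^2<\infty$ almost surely. Hence $\liminf|\delta_t|=0$.

Also $|\delta_{t+1}-\delta_t|=O(\alpha_t)$. So each late passage of $|\delta_t|$ from $\varepsilon$ to $2\varepsilon$ adds a fixed positive amount to the finite sum. Therefore $\delta_t\to0$. The argument applies to any solution of (2), so the solution is unique. ∎

**Proposition 2.** Suppose that the mean label of one sigmoid eventually lies in $[l_i,u_i]$. Interpolate as in A.2. At late times the logit decreases at rate at least $\varepsilon$ whenever the sigmoid exceeds $u_i+2\varepsilon$. The symmetric statement holds below $l_i-2\varepsilon$. Thus all limit points of the sigmoid lie in $[l_i,u_i]$.

Each $g_i$ is nondecreasing, and $\Delta\sum_ig_i(x)$ is $x$ clipped to $[0,1]$. Define $E,E',l,u$ as in A.4, with $g$ and $Q^*$ in place of $h$ and $Q^h$. Then $\Delta\sum_il_i$ and $\Delta\sum_iu_i$ are within $\gamma E'$ of $Q^*(s,a)$. Hence $E\le\gamma E$, and $E=0$. ∎

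### A.6 An amplifying action

Both two-hot counterexamples use the following construction. Let $q>0$ be a probability vector close to $e_2$. Put

$$V=z^\top q,\qquad x_0=z_2+\frac{\Delta q_3}{2q_2}.$$

With probability $q_2$, the action continues to a designated successor state and pays $x_0-\gamma V$. Otherwise it terminates. It terminates with reward $z_i$ with probability $q_i$ for $i\notin\{2,3\}$, and with probability $q_3/2$ for each $i\in\{2,3\}$.

As $q\to e_2$, the continuation reward tends to $(1-\gamma)z_2$. So the MDP is normalized when $q$ is close enough to $e_2$.

Suppose the successor has estimated value $V+w$, with $|w|$ small. The continuation target then lies in $(z_2,z_3)$, and the mean label is exactly

$$q+wv,\qquad v=\gamma q_2(m-1)(e_3-e_2).\tag{9}$$

Note that $z^\top v=\gamma q_2$.

Write $G=G(q)$. For a set $I$ of indices, let $\Pi_I$ average the coordinates in $I$ and fix the others.

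**Lemma 3.** *Suppose that $2\in I$ and $q_2\ge\frac12$, that $q_i\ge s$ on $I$, and that $q_i\le s'$ off $I$. Then*

$$\|e^{-\tau G}-\Pi_I\|\le e^{-s\tau/2}+2ms'\tau.$$

*Proof.* Write $G=G_I+G'$, where $G_I$ is the Laplacian of the edges inside $I$. These edges include a star with weights at least $s/2$, so $\|e^{-\tau G_I}-\Pi_I\|\le e^{-s\tau/2}$. The other edges have total weight at most $ms'$, so $\|G'\|\le2ms'$. Both semigroups are contractions, and Duhamel's formula finishes the proof. ∎

Let $\mu_I$ be the unweighted mean of the atoms in $I$. If $2\in I$ and $3\notin I$, then

$$z^\top(v-\Pi_Iv)=\gamma q_2(m-1)(\mu_I-z_2).\tag{10}$$

### A.7 Proof of Theorem 3

Put $n=\lfloor\frac1{12}\log_8(m/8)\rfloor$ and $g=\gamma(m-1)$. By taking $C$ large, we may assume that $n\ge1$ and $ng\ge12$.

**Step 1: an oscillating step response.** Choose nested sets

$$\{2\}=I_0\subset I_1\subset\dots\subset I_{12n},\qquad |I_k|=8^k,\qquad 3\notin I_{12n}.$$

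Take the new atoms of $I_k$ from $[\frac34,1]$ when $k$ is odd, and from $[0,\frac14]$ when $k$ is even. This is possible because each of these intervals has at least $m/4$ atoms and $8^{12n}\le m/8$. Then $\mu_{I_k}\ge21/32$ for odd $k$, and $\mu_{I_k}\le11/32$ for even $k$.

Set $q_i=\varepsilon^{2k}$ on $I_k\setminus I_{k-1}$ for $k\ge1$, and $q_i=\varepsilon^{24n+2}$ off $I_{12n}$. Give the remaining mass to $q_2$.

Let $x=\theta-\ln q$. The updates keep $x$ in the zero-sum subspace if it starts there. By (9), its linearized dynamics and output are

$$x'=wv-Gx,\qquad Q-V=z^\top Gx.\tag{11}$$

This system is exponentially stable on the zero-sum subspace. Its step response is $\Phi(\tau)=z^\top(v-e^{-\tau G}v)$.

Put $\tau_k=\varepsilon^{-2k-1}$. By Lemma 3 and (10), as $\varepsilon\to0$,

$$\Phi(\tau)\to g(\mu_{I_k}-z_2)\quad\text{uniformly for }\tau\in[\tau_k,2\tau_k].\tag{12}$$

**Step 2: storing a pulse.** Start (11) from zero at time $-\tau_{12n}$. Apply the input $w=1$ on $[-\tau_{k+1},-\tau_k]$ for

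- the $5n$ odd indices $k<10n$, and
- the $n$ even indices $k$ with $10n\le k<12n$.

Apply $w=0$ at all other times. Call this sequence of $N=6n$ pulses the *program*, and let $x^\circ$ be the state at time $0$.

Pulse $k$ contributes $\Phi(\tau+\tau_{k+1})-\Phi(\tau+\tau_k)$ to the output at time $\tau\ge0$. By (12), its limiting contribution at $\tau=0$ is at most $-g/4$ for odd $k$, and lies in $[g/4,g]$ for even $k$. At $\tau=\tau_{10n}$, the limiting contributions of the odd pulses vanish and those of the even pulses are unchanged.

The limiting output is thus at most $-ng/4\le-3$ at time $0$, and at least $ng/4\ge3$ at time $\tau_{10n}$. Fix $\varepsilon$ so small that the MDP is normalized and

$$z^\top Gx^\circ\le-2,\qquad z^\top Ge^{-\tau_{10n}G}x^\circ\ge2.\tag{13}$$

All constants below may depend on this $q$.

**Step 3: the MDP and the schedule.** The states are the integers modulo 3. Each state $s$ has actions $0,\dots,N$. All are copies of the action of A.6 with successor $s-1$. Thus $Q^*\equiv V$.

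At step $t$ we update a single pair, with step size $\alpha_0/(t+1)$. To *run* a pair for time $\tau$ means to update it until the step sizes used first sum to at least $\tau$.

We use a tolerance $\omega$, a duration $T\ge1$ and an amplitude $\delta$. Let $G^+$ be the pseudoinverse of $G$, and let $C_1$ be a constant fixed in Step 4. Call a pair

- *resting* if $|Q-V|\le\omega\delta$ and $|x|\le(|G^+v|+1)\omega\delta$;
- *loaded* if $|x-\delta x^\circ|\le C_1\omega\delta$.

Phase $s$ is designed to begin with $(s-1,1),\dots,(s-1,N)$ loaded and all other pairs resting. Choose the initial logits to satisfy this condition for $s=0$. In phase $s$, do the following for the pulses $j=1,\dots,N$, in chronological order.

1. Run $(s-1,j)$ until its value first reaches $V+\delta$, or for time $\tau_{10n}$ if that comes first.
2. Run each of $(s,1),\dots,(s,N)$ for the duration of pulse $j$.
3. Run $(s-1,j)$ for time $T$.
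4. Run each of $(s,1),\dots,(s,N)$ for the gap that follows pulse $j$. The last gap ends at program time $0$.

Then run $(s-1,0)$ for time $T$ and begin phase $s+1$.

Every phase ends, and every pair is run for time at least $T$ in any three consecutive phases. So the step sizes are Robbins–Monro on every sample path.

**Step 4: the oscillation persists.** Take $\alpha_0\le\delta^2$ sufficiently small. By Doob's inequality, with probability at least $0.99$, all partial sums of the weighted noise $\alpha_t\xi_t$ have norm at most $\delta^2$, for every pair. Work on this event.

Consider runs of one pair of bounded total duration, starting from $x=O(\delta)$, with inputs $|w|\le2\delta$. Formula (9) applies for small $\delta$. The softmax differs from its linearization by $O(|x|^2)$. Gronwall's inequality then shows that the state and the output follow (11) up to $O(\delta^2)$. The implied constant may depend on $T$, but not on the phase.

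We check by induction that each phase ends in the condition required by the next. The state $s-2$ is untouched during phase $s$. So every pair at $s-1$ receives a constant input with $|w|\le\omega\delta$.

- By (13), a loaded pair has $Q-V\le-2\delta+O(\omega\delta)+O(\delta^2)<-\delta$.
- If it were run for time $\tau_{10n}$, it would have $Q-V\ge2\delta-O(\omega\delta)-O(\delta^2)>\delta$. So instruction 1 stops at $Q-V=\delta+O(\delta^2)$.
- After a run of length $T$, we have $x=wG^+v+O(\delta e^{-cT})+O(\delta^2)$ for some $c>0$. The main term has output $\gamma q_2w$, of size at most $\gamma\omega\delta$. So the pair is resting.
- Consequently, $\max_aQ(s-1,a)-V$ equals $\delta+O(\delta^2)$ during instruction 2. During instruction 4 it has absolute value at most $\omega\delta$.
- Each of $(s,1),\dots,(s,N)$ therefore starts at rest and receives $\delta$ times the program, up to these errors. By stability of (11), it ends within $(C_1-1)\omega\delta+O(\delta^2)$ of $\delta x^\circ$, for a constant $C_1$ that depends only on (11). So it is loaded.

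All these statements hold if we choose, in this order, $\omega$ small, $T$ large, $\delta$ small and $\alpha_0$ small. Thus $Q_t(0,1)$ is infinitely often below $V-\delta$ and infinitely often at least $V+\delta$. ∎

### A.8 Proof of Theorem 4

We use Pemantle's theorem [13, Theorem 1] in the following form. Let

$$\theta_{t+1}=\theta_t+\alpha_t\big(b(\theta_t)+\xi_t\big)$$

evolve in an affine space, where $\alpha_t\asymp t^{-\beta}$, $\frac12<\beta\le1$, and the $\xi_t$ are bounded martingale differences. Let $b$ be $C^2$ near a zero $\theta^*$, and let its Jacobian there have an eigenvalue with positive real part. Suppose that near $\theta^*$ the conditional mean of $(d^\top\xi_t)_+$ is at least a positive constant, for all unit tangent vectors $d$. Then $\Pr(\theta_t\to\theta^*)=0$.

**Lemma 4.** *In a one-state, one-action MDP, let $y(x)$ be the mean label when the estimate is $x$. Suppose that:*

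1. *the equation $x=z^\top y(x)$ has a unique solution $V$, with $q=y(V)>0$ and $y$ smooth near $V$;*
2. *for every nonzero zero-sum vector $d$, the variable $d^\top h(R)$ has positive variance given termination;*
3. *with $v=y'(V)$ and $G=G(q)$, the function $H(\lambda)=z^\top G(\lambda+G)^{-1}v$ exceeds 1 for some $\lambda>0$.*

*Then, with the step sizes of Theorem 4, $Q_t$ almost surely has no limit.*

*Proof.* The sum of the logits is conserved. In the resulting affine space there is a unique $\theta^*$ with softmax $q$. The drift has Jacobian $(vz^\top-I)G$ at $\theta^*$.

Since $H(\lambda)\to0$ as $\lambda\to\infty$, some $\lambda>0$ has $H(\lambda)=1$. Then $(\lambda+G)^{-1}v$ is a zero-sum eigenvector of the Jacobian with eigenvalue $\lambda$.

Assumption 2 bounds the noise variance from below in every unit tangent direction. The noise is bounded and centered, so Pemantle's condition holds. Hence $\Pr(\theta_t\to\theta^*)=0$.

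Suppose that $Q_t\to x$. Then the mean labels tend to $y(x)$, and Theorem 1 gives $p_t\to y(x)$. Hence $x=z^\top y(x)$, so $x=V$ and $\theta_t\to\theta^*$. This has probability zero. ∎

**Case (a).** Use the action of A.6 as a self-loop. Set $q_3=\varepsilon^3$ and $q_i=\varepsilon$ for $i\notin\{2,3\}$.

Assumption 1 holds because the MDP is normalized and (9) holds near $V$. Assumption 2 holds because every atom is a possible terminal reward. For assumption 3, write

$$H(\lambda)=\int_0^\infty\lambda e^{-\lambda\tau}\,z^\top(v-e^{-\tau G}v)\,d\tau.$$

Take $\lambda=\varepsilon^2$, and let $I$ contain every index except 3. Lemma 3 and (10) give, as $\varepsilon\to0$,

$$H(\varepsilon^2)\to\gamma(m-1)(\mu_I-z_2)=\gamma\Big(\frac m2-1-\frac2{m-1}\Big)\ge\frac{\gamma(m-3)}2>1.$$

So Lemma 4 applies for small $\varepsilon$.

**Case (b).** By taking $C$ large, we may assume that $\sigma$ is below any fixed constant. All estimates below are uniform over $\Delta\le2\sigma$, and $c,c',c''$ are positive absolute constants.

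Let $x_0$ be an atom nearest to $\frac34$, and let $U$ be uniform on $[\frac15,\frac14]$. Put

$$q=\tfrac14h(x_0)+\tfrac14h(x_0+\sigma)+\tfrac12\mathbb Eh(U),\qquad V=z^\top q.$$

Then $V=0.4875+O(\sigma)$, so $x_0-V\ge\frac15$. The action

- continues with probability $\frac14$ and reward $x_0-\gamma V$;
- terminates with probability $\frac14$ and reward $x_0+\sigma$;
- terminates with probability $\frac12$ and reward $U$.

Thus $y(V)=q$ and $v=\frac\gamma4h'(x_0)$.

By Lemma 2, $z^\top y$ is $\frac12$-Lipschitz. This gives assumption 1.

For assumption 2, suppose that $d^\top h$ equals a constant $k$ on $[\frac15,\frac14]$. Take the step function with value $d_i-k$ on bin $i$. Its Gaussian convolution vanishes on an interval, and hence everywhere by analyticity. Taking Fourier transforms gives $d_i=k$ for all $i$. Since $d$ sums to zero, $d=0$.

It remains to check assumption 3. We have $\max_iq_i\le1.2\Delta/\sigma$ and $\sum_i|z_i-x_0||h_i'(x_0)|=O(1)$. Therefore

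$$z^\top Gv=\sum_iq_i(z_i-V)v_i=\frac\gamma4\Big[(x_0-V)\,q^\top h'(x_0)+O(\Delta/\sigma)\Big].\tag{14}$$

In $q^\top h'(x_0)$, drop the term $\mathbb Eh(U)$, remove the conditioning and extend the grid to all of $\Delta\mathbb Z$. By Gaussian tail bounds, the total change is $o(\Delta/\sigma^2)$ as $\sigma\to0$.

On the infinite grid, $h(x_0)^\top h'(x_0)=0$ by symmetry. Let $\varphi$ be the $N(0,\sigma^2)$ density and put $J_j=[(j-\frac12)\Delta,(j+\frac12)\Delta]$. Pairing opposite bins gives

$$h(x_0+\sigma)^\top h'(x_0)=\sum_{j\ge1}\Big(\int_{J_j}\frac{x\,\varphi(x)}{\sigma^2}\,dx\Big)\Big(\int_{J_j}\big[\varphi(x-\sigma)-\varphi(x+\sigma)\big]\,dx\Big).$$

All integrands are nonnegative. At least $\lfloor2\sigma/\Delta\rfloor\ge\sigma/\Delta$ indices satisfy $j\Delta\in[\sigma,3\sigma]$. For each of them, the right half of $J_j$ lies in $[\sigma,4\sigma]$, so the two factors are at least $c\Delta/\sigma^2$ and $c\Delta/\sigma$. By (14),

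$$z^\top Gv\ge c'\gamma\Delta/\sigma^2.$$

As operators on $\ell_1$, we have $\|G\|\le2\max_iq_i$ and $\|(\lambda+G)^{-1}\|\le1/\lambda$. The second bound holds because $e^{-\tau G}$ is stochastic. Also $\|v\|_1\le\gamma/\sigma$. For $\lambda=L\Delta/\sigma$ we obtain

$$H(\lambda)=\frac{z^\top Gv}\lambda-\frac{z^\top G^2(\lambda+G)^{-1}v}\lambda\ge\frac\gamma\sigma\Big(\frac{c'}L-\frac6{L^2}\Big).$$

Taking $L=12/c'$ gives $H(\lambda)\ge c''\gamma/\sigma$. This exceeds 1 when $C>1/c''$, so Lemma 4 applies. ∎
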